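# Identifiability of Parabolic PDE-Based Models from One Non-Analytic Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spline-based methods for identifying a partial differential equation (PDE) search over equations $u_t=F(u,u_x,u_{xx})$, where $F$ is a polynomial. We ask how large the degree of $F$ can be before two candidates fit the same solution. For every strictly parabolic equation of this form, we prove that a solution of two such equations is real-analytic in space and time, up to and including the initial time. Hence one point of non-analyticity determines the equation among polynomials of all degrees. One knot in the initial condition suffices, and so does starting the experiment from rest. The result fails if third derivatives are admitted or if parabolicity degenerates. For the periodic viscous Burgers' equation, we find all solutions that fit a second equation. In the identifiable cases, a thresholded Lasso is selection consistent without an incoherence condition.

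## 1. Introduction

Zhao, Huo and Mei (2021) identify a PDE from noisy values of one solution in two stages. Cubic splines estimate the derivatives, and the Lasso selects among their products. The splines limit the order of the derivatives to $q_{\max}=2$, but place no limit on the polynomial degree $p_{\max}$. The candidate models are therefore

$$
u_t=F(u,u_x,u_{xx})\quad\text{on } Q=I\times(0,T), \tag{1.1}
$$

where $I$ is an open interval and $F\in\mathbb R[z_0,z_1,z_2]$. The *dictionary* consists of the monomials in $u,u_x,u_{xx}$ of total degree at most $p_{\max}$. No boundary condition is part of the model.

We call a solution *ambiguous* if it also solves (1.1) with a different polynomial. Equivalently,

$$
G(u,u_x,u_{xx})=0\ \text{ on } Q\quad\text{for some polynomial } G\neq0. \tag{1.2}
$$

No amount of data then separates $F$ from $F+\varepsilon G$. Let $p^*(u)$ be the least degree of such a $G$, with $p^*(u)=\infty$ if there is none. The dictionary is linearly independent exactly when $p_{\max}<p^*(u)$.

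There is reason to fear that $p^*(u)$ is finite. The triple $(u,u_x,u_{xx})$ traces only a surface in $\mathbb R^3$, and we need that surface to be non-algebraic. Indeed, the three simulated examples of Zhao, Huo and Mei turn out to have $p^*=1$, $8$ and $\infty$. This leads to our question: *which property of an experiment guarantees $p^*(u)=\infty$, whatever the unknown equation is?*

Section 1.1 reviews related work, and Section 1.2 lists our contributions.

### 1.1 Literature Review

Earlier work falls into three categories.

**(I1) Recovery under a rank assumption.** Zhao, Huo and Mei (2021) and He et al. (2021) assume minimal eigenvalue and mutual incoherence conditions. Messenger and Bortz (2022) assume that the noise-free weak-form matrix has full rank. Rudy et al. (2017) observed that a single soliton fits two equations.

**(I2) Criteria for uniqueness.** Scholl et al. (2022) show that uniqueness among polynomial PDEs is equivalent to algebraic independence of the features. Their Jacobian test requires no more features than independent variables, so it cannot certify three functions of $(x,t)$. He, Zhao and Zhong (2022) give a Fourier criterion for linear equations with constant coefficients. Byrne et al. (2024) and Salmaniw and Browning (2024) study parameters within a prescribed model.

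The closest work is that of Boullé et al. (2026). For a finite dictionary, they prove that either no input identifies the coefficients or almost every Gaussian input does. They also show that certain non-smooth inputs always identify forced polynomial ODEs. Equation (1.1) has no forcing, and it smooths a singular initial condition instantly, so a different mechanism is needed.

**(I3) Differential constraints.** Relations such as (1.2) are a classical source of exact solutions (Olver, 1994; Galaktionov and Svirshchevskii, 2007). That literature constructs and classifies constraints of prescribed forms. We need to exclude constraints of every degree, for every parabolic $F$.

Our proofs borrow several standard ideas: rescaling at a maximum point (Gidas and Spruck, 1981), the analyticity of smooth algebraic functions (Bochnak, Coste and Roy, 1998), valuations defined by rates of decay (Rosenlicht, 1980), and Newton's method of dominant terms.

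### 1.2 Our Contributions

**(1)** We prove that ambiguous solutions of strictly parabolic polynomial equations are analytic up to the initial time. To our knowledge, this gives the first deterministic condition that guarantees identifiability for all such equations and all degrees at once.

**(2)** We show that the restriction to $q_{\max}=2$ and the strictness of parabolicity are both necessary.

**(3)** We classify the ambiguous periodic solutions of the viscous Burgers' equation, and we derive a consequence for model selection from noisy data.

Section 2 describes the approach, and Section 3 states the theorems. Sections 4 and 5 treat the examples and the case-study equation of Zhao, Huo and Mei. Section 6 concludes. The proofs are in the Supplementary Material.

## 2. Proposed Approach

Write $Q_0=I\times[0,T)$, $f=u(\cdot,0)$, $u_k=\partial_x^ku$ and

$$
a=\frac{\partial F}{\partial z_2}(u,u_x,u_{xx}).
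$$

Let $R=\mathbb R[u_0,u_1,u_2,\dots]$. By (1.1), this ring of functions contains every partial derivative of a smooth solution $u$.

A smooth function is *flat* at a point if all its partial derivatives, including its value, vanish there. A function on $Q_0$ is *analytic* at a point if, near that point in $Q_0$, it equals a convergent power series in $(x,t)$.

### 2.1 Algebraic Stage

One relation (1.2) forces many others.

**Proposition 2.1.** Let $u$ be a smooth solution of (1.1) and (1.2).

(a) Let $\Bbbk\subset\mathbb R$ be a field containing the coefficients of $F$ and $G$. On a connected open set where $u$ is analytic, the field $\Bbbk(u_0,u_1,\dots)$ is finitely generated, is closed under $\partial_x$ and $\partial_t$, and has transcendence degree at most two over $\Bbbk$.

(b) Any three elements of $R$ satisfy a nonzero polynomial relation on $Q$.

### 2.2 Regularity Stage

We show that transcendence degree two leaves no room for a singularity. There are three steps.

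1. If some derivative is unbounded as $t\downarrow0$, rescaling yields a decaying solution of the heat equation that satisfies a scale-invariant relation. No such solution exists.
2. Near a point where two derivatives of $u$ form a coordinate system, all other derivatives are smooth algebraic functions of these two, so $u$ is analytic.
3. At any remaining point, some directional derivative of $u$ is flat. A valuation argument shows that this happens only for travelling waves and for solutions independent of $x$.

## 3. Theory on Identifiability

We address two matters: **(S1)** whether the noise-free solution determines $F$, and **(S2)** whether $F$ can then be selected from noisy data.

### 3.1 Conditions for the Theorems

The first two conditions concern the solution.

**Condition 3.1 (Regularity).** For some $\alpha\in(0,1)$, the solution $u$ of (1.1) belongs to the parabolic Hölder space $C^{2+\alpha,1+\alpha/2}$ on compact subsets of $Q_0$.

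This condition allows $f$ to be a cubic spline.

**Condition 3.2 (Parabolicity).** We have $a>0$ on $Q_0$.

The other two conditions are used only for (S2). They concern the $n$ design points that lie in a compact rectangle $W\subset Q$.

**Condition 3.3 (Design Convergence).** The empirical distribution of these points converges weakly to a distribution with a positive density on $W$.

**Condition 3.4 (First-Stage Consistency).** The largest error of the estimates of $u,u_x,u_{xx},u_t$ at these points is $O_P(\delta_n)$, where $\delta_n\to0$.

### 3.2 Main Theory

Our first theorem is the main result.

**Theorem 3.1.** Suppose Conditions 3.1 and 3.2 hold. If $u$ is ambiguous, then $u$ is analytic at every point of $Q_0$.

In particular, an ambiguous solution can be continued backward in time near every point of the initial line. The contrapositive gives criteria that can be checked.

**Corollary 3.1.** Under Conditions 3.1 and 3.2, each of the following implies $p^*(u)=\infty$:

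(a) $f$ fails to be analytic at one point of $I$;

(b) $f$ is constant on a subinterval of $I$, and $u_x\not\equiv0$ on $Q$;

(c) $f$ is smooth, and for some $x_0$ the formal series $\sum_k\partial_t^ku(x_0,0)t^k/k!$, computed from $f$ and (1.1), has radius of convergence zero;

(d) for some $x_0\in I$, the signal $t\mapsto u(x_0,t)$ fails to be analytic at one time.

Conditions (a) and (b) require no knowledge of $F$ beyond parabolicity. Condition (b) covers a system that starts at rest and is driven through its boundary. Condition (c) is the divergence phenomenon of Kowalevsky (1875), and it holds for the heat equation with $f=1/(1+x^2)$.

The singularity need not be observed. If $u$ is analytic for $t>0$, then a relation on any open subset of $Q$ holds on all of $Q$. The equation is then determined by an arbitrarily small window, however far it lies from the singular point.

The order two cannot be raised. On $I=(1,2)$, the function $u=t^{-1/2}e^{-x^2/4t}$ solves $u_t=u_{xx}$, is smooth on $Q_0$, and starts from $f=0$. It therefore has $p^*=\infty$. However, $(\log u)_{xxx}=0$, which gives the third-order relation

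$$
u^2u_{xxx}-3uu_xu_{xx}+2u_x^3=0 .
$$

Section 5 shows that $a>0$ cannot be weakened to $a\ge0$.

Analyticity is necessary for ambiguity, but not sufficient. Our second theorem gives an exact answer for the viscous Burgers' equation

$$
u_t=-c\,uu_x+\nu u_{xx},\qquad c\ne0,\ \nu>0. \tag{3.1}
$$

**Theorem 3.2.** Let $f$ be continuous with period $2\pi/k$, and let $u$ be the periodic solution of (3.1) with initial condition $f$. Write

$$
\exp\Big(-\frac c{2\nu}\int_0^xf\Big)=e^{\mu x}\sum_{j\in\mathbb Z}a_je^{ikjx},
$$

where $-2\nu\mu/c$ is the mean of $f$. Then $u$ is ambiguous if and only if finitely many $a_j$ are nonzero. In particular, $p^*(u)=\infty$ whenever $f$ agrees on some interval with a nonconstant entire function.

Zero Dirichlet conditions on an interval are covered by odd reflection. The exceptional case does occur. If $\theta=1+\tfrac12e^{-\nu t}\cos x$ and $y=\theta_x/\theta$, then $u=-2\nu y/c$ solves (3.1), and $y_{xx}+3yy_x+y^3+y=0$.

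We turn to (S2). Fix $p_{\max}\ge\deg F$, and let $\boldsymbol\beta^*$ be the coefficient vector of $F$. Let $\mathbf X$ be the estimated dictionary and $\nabla_t\mathbf u$ the estimated time derivative at the design points in $W$. Let

$$
\widehat{\boldsymbol\beta}\in\arg\min_{\boldsymbol\beta}\ \frac1{2n}\|\nabla_t\mathbf u-\mathbf X\boldsymbol\beta\|_2^2+\lambda_n\|\boldsymbol\beta\|_1 .
$$

**Theorem 3.3.** Suppose Conditions 3.1 and 3.2 hold and $p^*(u)=\infty$. Let $W$ be a sufficiently large compact rectangle in $Q$, or any compact rectangle with interior if $u$ is analytic on $Q$. Under Conditions 3.3 and 3.4, $\mathbf X^\top\mathbf X/n$ converges in probability to a positive definite matrix, and

$$
\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty=O_P(\delta_n+\lambda_n).
$$

If $\tau_n\to0$ and $(\delta_n+\lambda_n)/\tau_n\to0$, then thresholding $\widehat{\boldsymbol\beta}$ at $\tau_n$ recovers the signed support of $\boldsymbol\beta^*$ with probability tending to one.

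The last theorem is a routine consequence of linear independence. Its point is that, under Corollary 3.1 or Theorem 3.2, the eigenvalue condition is proved for every $p_{\max}$ rather than assumed.

## 4. Examples

We compute $p^*$ for the three solutions simulated by Zhao, Huo and Mei, all on $(0,1)\times(0,0.1)$.

### 4.1 Example 1: Transport Equation

The solution $u=2\sin(4x-8t)$ of $u_t=-2u_x$ satisfies $u_{xx}+16u=0$. Hence $p^*=1$. It is the sparsity penalty, and not the data, that excludes $u_t=-2u_x+\varepsilon(u_{xx}+16u)$.

### 4.2 Example 2: Inviscid Burgers' Equation

Here $u_t=-\frac12uu_x$ and $f=\sin2\pi x$. Where $|u|<1$, the characteristics give $x=g(u)+ut/2$, with $g$ a branch of $(2\pi)^{-1}\arcsin$. Therefore $1/u_x=g'(u)+t/2$ and $-u_{xx}/u_x^3=g''(u)$. Squaring the second identity gives

$$
4\pi^2(1-u^2)^3u_{xx}^2-u^2u_x^6=0 .
$$

This polynomial is irreducible, because its two coefficients as a polynomial in $u_{xx}$ are coprime and $1-u^2$ is not a square. The first identity shows that $(u,u_x)$ fills an open set, so every relation is a multiple of this one. Hence $p^*=8$.

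### 4.3 Example 3: Viscous Burgers' Equation

Here $c=1/2$, $\nu=0.1$, the boundary values are zero, and $f=\sin^24\pi x+\sin^32\pi x$. Since $f$ is entire and nonconstant, Theorem 3.2 gives $p^*=\infty$.

## 5. Case Study

The model that Zhao, Huo and Mei obtain from satellite temperature data has the form

$$
u_t=b_1u_x+b_2u_{xx}^2,\qquad b_2>0 .
$$

Here $a=2b_2u_{xx}$, so Theorem 3.1 applies on every rectangle where $u_{xx}>0$. It does not extend to $u_{xx}\ge0$. On $(-1,1)\times[0,1)$, the function

$$
u=\frac{(x+b_1t)_+^4}{144\,b_2(1-t)}
$$

solves the equation, satisfies Condition 3.1, and is not analytic. Yet it satisfies $4uu_{xx}=3u_x^2$.

## 6. Conclusion

Within second-order polynomial models, a strictly parabolic equation is determined by any classical solution that is not analytic somewhere. The result is qualitative: we do not estimate how fast the smallest eigenvalue of the dictionary's Gram matrix decays with $p_{\max}$. We also treat only one spatial variable. Both extensions remain open.

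## References

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Boullé, N., Halikias, D., Otto, S. E. and Townsend, A. (2026). One-shot identification of analytic systems. arXiv:2611.30470.

Byrne, H., Harrington, H., Ovchinnikov, A., Pogudin, G., Rahkooy, H. and Soto, P. (2024). Algebraic identifiability of partial differential equation models. arXiv:2402.04241.

Galaktionov, V. A. and Svirshchevskii, S. R. (2007). *Exact Solutions and Invariant Subspaces of Nonlinear Partial Differential Equations in Mechanics and Physics*. Chapman & Hall/CRC.

Gidas, B. and Spruck, J. (1981). A priori bounds for positive solutions of nonlinear elliptic equations. *Comm. Partial Differential Equations* 6, 883–901.

He, Y., Suh, N., Huo, X., Kang, S. and Mei, Y. (2021). Asymptotic theory of $\ell_1$-regularized PDE identification from a single noisy trajectory. arXiv:2103.07045.

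He, Y., Zhao, H. and Zhong, Y. (2022). How much can one learn a partial differential equation from its solution? arXiv:2204.04602.

Hopf, E. (1950). The partial differential equation $u_t+uu_x=\mu u_{xx}$. *Comm. Pure Appl. Math.* 3, 201–230.

Kowalevsky, S. von (1875). Zur Theorie der partiellen Differentialgleichungen. *J. Reine Angew. Math.* 80, 1–32.

Krylov, N. V. (1996). *Lectures on Elliptic and Parabolic Equations in Hölder Spaces*. AMS.

Messenger, D. A. and Bortz, D. M. (2022). Asymptotic consistency of the WSINDy algorithm in the limit of continuum data. arXiv:2211.16000.

Olver, P. J. (1994). Direct reduction and differential constraints. *Proc. R. Soc. Lond. A* 444, 509–523.

Ritt, J. F. (1950). *Differential Algebra*. AMS.

Rosenlicht, M. (1980). Differential valuations. *Pacific J. Math.* 86, 301–319.

Rudy, S. H., Brunton, S. L., Proctor, J. L. and Kutz, J. N. (2017). Data-driven discovery of partial differential equations. *Sci. Adv.* 3, e1602614.

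Salmaniw, Y. and Browning, A. P. (2024). Structural identifiability of linear-in-parameter parabolic PDEs through auxiliary elliptic operators. arXiv:2411.17553.

Scholl, P., Bacho, A., Boche, H. and Kutyniok, G. (2022). Symbolic recovery of differential equations: the identifiability problem. arXiv:2210.08342.

Zhao, Y., Huo, X. and Mei, Y. (2021). Identification of partial-differential-equations-based models from noisy data via splines. arXiv:2103.10231.

## A. Supplementary Material

We use four classical facts.

- **Interior Schauder estimate** (Krylov, 1996, Chapter 8). Suppose $w_t-aw_{xx}=g$ on a parabolic cylinder, where $a$ is bounded below by a positive constant and bounded in $C^{\alpha,\alpha/2}$. On a smaller cylinder, $\|w\|_{C^{2+\alpha,1+\alpha/2}}\le C(\sup|w|+\|g\|_{C^{\alpha,\alpha/2}})$. Applied to difference quotients, this shows that $u\in C^\infty(Q)$ under Conditions 3.1 and 3.2.
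- **Ritt's decomposition** (Ritt, 1950, Chapter I). In $\mathbb R[z_0,z_1,\dots]$ with the derivation $z_k\mapsto z_{k+1}$, every proper radical differential ideal is a finite intersection of prime differential ideals.
- **Algebraic series converge** (Bochnak, Coste and Roy, 1998, Section 8.1). A formal real power series that is algebraic over the field of rational functions is convergent.
- **Newton–Puiseux theorem.** Let $E$ be a field of characteristic zero. Every extension of the $\psi$-adic valuation of $E(\psi)$ to a finite extension is induced by an embedding into the Puiseux series in $\psi$ over $\overline E$.

### A.1 Some Important Lemmas

**Lemma A.1.** Let $a_0,\omega>0$. Suppose $v\not\equiv0$ solves $v_\tau=a_0v_{\xi\xi}$ on $\mathbb R\times(0,\infty)$, is bounded on $\mathbb R\times[\tau_0,\infty)$ for each $\tau_0>0$, and tends to zero as $\tau\to\infty$. Then $(v,v_\xi,v_{\xi\xi})$ satisfies no nonzero polynomial relation that is weighted homogeneous with weights $(\omega,\omega+1,\omega+2)$.

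*Proof.* By the heat kernel representation, $v$ is analytic in $(\xi,\tau)$ and entire in $\xi$. Also $v_\xi\not\equiv0$, since otherwise $v$ would be constant and hence zero.

We first show that the Jacobian $v_\xi v_{\xi\tau}-v_\tau v_{\xi\xi}$ is not identically zero. If it were, then for each $\tau$ with $v_\xi(\cdot,\tau)\not\equiv0$, the ratio $a_0v_{\xi\xi}/v_\xi$ would be a real constant. Then $v(\cdot,\tau)$ would be unbounded. Consequently $v$ and $v_\xi$ are algebraically independent.

Suppose a weighted homogeneous relation exists. Its irreducible factors are weighted homogeneous, and one of them vanishes on $(v,v_\xi,v_{\xi\xi})$. That factor generates all relations. Differentiating it shows that $K=\mathbb R(v,v_\xi,v_{\xi\xi})$ is closed under $\partial_\xi$, and hence under $\partial_\tau$. The field $K$ has transcendence degree two. By homogeneity, it carries an $\mathbb R$-derivation $S$ with

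$$
Sv=\omega v,\qquad Sv_\xi=(\omega+1)v_\xi,\qquad Sv_{\xi\xi}=(\omega+2)v_{\xi\xi}.
$$

A derivation of $K$ is determined by its values on $v$ and $v_\xi$. Checking on these two elements gives $[S,\partial_\xi]=\partial_\xi$. It follows that $S\partial_\xi^kv=(\omega+k)\partial_\xi^kv$ for all $k$, and then that $[S,\partial_\tau]=2\partial_\tau$.

Because the Jacobian is nonzero, $S=A\partial_\xi+B\partial_\tau$ for some $A,B\in K$. The two commutators give

$$
A_\xi=-1,\qquad A_\tau=B_\xi=0,\qquad B_\tau=-2 .
$$

Thus $\xi,\tau\in K$, and $v$ is algebraic over $\mathbb R(\xi,\tau)$. For all but finitely many $\tau$, the function $v(\cdot,\tau)$ is entire and algebraic, so it is a polynomial. It is bounded on $\mathbb R$, so it is constant. This contradicts $v_\xi\not\equiv0$. ∎

In the next three lemmas, $u$ satisfies Conditions 3.1 and 3.2 and is ambiguous.

**Lemma A.2.** We have $u\in C^\infty(Q_0)$.

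*Proof.* Fix $x_0\in I$ and put $h=\sqrt t$. All $O$-estimates hold near $(x_0,0)$, in a neighborhood that may depend on the estimate.

Give $u_k$ the weight $\max(k-2,0)$. For $m\ge1$, let $\mathcal N_m$ be the span of the monomials in $u_0,\dots,u_{m+1}$ of weight at most $m$. Differentiating (1.1) gives

$$
\partial_tu_m=a\,\partial_x^2u_m+N_m,\qquad N_m\in\mathcal N_m, \tag{A.1}
$$

together with $\partial_x\mathcal N_m\subset\mathcal N_{m+1}$ and $\partial_t\mathcal N_m\subset\mathcal N_{m+2}$.

**Step 1: an a priori bound.** We show that

$$
u_k=O(h^{2+\alpha-k})\qquad(k\ge3). \tag{A.2}
$$

Consider parabolic cylinders of radius comparable to $h$, on which $t$ is comparable to $h^2$. Let $[g]$ be the $C^{\alpha,\alpha/2}$ norm of $g$ after such a cylinder is rescaled to unit size. Then $[u_0],[u_1],[u_2]$ and $[a]$ are $O(1)$.

Assume that $[u_k]=O(h^{2+\alpha-k})$ for $3\le k\le m+1$, which is vacuous for $m=1$. Then $[N_m]=O(h^{\alpha-m})$. Let $\ell$ be the tangent line of $u_1$ in $x$ at the center of the cylinder if $m=1$, the central value of $u_2$ if $m=2$, and zero if $m\ge3$. In each case $u_m-\ell=O(h^{2+\alpha-m})$, and $\ell$ is annihilated by $\partial_t-a\partial_x^2$. The Schauder estimate for (A.1) gives $[u_{m+2}]=O(h^{\alpha-m})$. This proves (A.2) by induction.

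**Step 2: the critical exponent.** For $k\ge3$, put

$$
\gamma_k=\inf\{\gamma\ge0:\ u_k=O(h^{-\gamma})\}.
$$

If every $\gamma_k$ is zero, then for each $g\in R$ the derivative $g_t$ is $O(t^{-1/2})$, so $g$ is bounded near $(x_0,0)$. If this holds for every $x_0$, the lemma follows. Suppose instead that some $\gamma_k$ is positive, and set

$$
s=\inf\{k-\gamma_k:\ \gamma_k>0\}.
$$

By (A.2), $s\ge2+\alpha$. For all $k\ge3$ and $\varepsilon>0$, we have $u_k=O(h^{\min(0,s-k)-\varepsilon})$.

Take a monomial in $\mathcal N_j$, and suppose that $l$ of its factors have indices $k_i>s$. If $l=1$, then $s-k_1\ge s-j-1$. If $l\ge2$, then $\sum_i(s-k_i)\ge2(s-2)-j$. Both bounds are at least $s-j-2+\alpha$. Hence every $N\in\mathcal N_j$ satisfies

$$
h^2N=O\big(h^{\min(2,\,s-j+\alpha)-\varepsilon}\big). \tag{A.3}
$$

Choose $m$ with $\gamma_m>0$ and $m-\gamma_m<s+\alpha/4$. Then choose $\gamma$ with $\max(0,\gamma_m-\alpha/4)<\gamma<\gamma_m$, so that $s-m+\alpha>-\gamma+\alpha/2$. We apply (A.3) with $j=m,m+1,m+2$. On a set $\mathcal B=\{|x-x_0|\le\rho,\ 0<t\le\rho\}$ with $\rho$ small,

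$$
h^2|N_m|+h^3|\partial_xN_m|+h^4|\partial_tN_m|\le Ch^{-\gamma+\alpha/4},\qquad |u_m|\le Ch^{-\gamma-1/2}. \tag{A.4}
$$

In contrast, $h^\gamma u_m$ is unbounded in every neighborhood of $(x_0,0)$.

**Step 3: rescaling.** Put $d=\rho-|x-x_0|$. For $\delta>0$, maximize

$$
d\,h^\gamma\min(1,h/\delta)\,|u_m|
$$

over $\mathcal B$. By (A.4), this function tends to zero as $t\downarrow0$, so the maximum is attained. The maximum tends to infinity as $\delta\to0$.

From now on, $x_\delta,h,d$ and $M=|u_m|$ denote values at a maximizer. The maximum is at most $Cdh^{-1/2}$. Therefore $h\to0$, $d/h\to\infty$, and $Mh^\gamma\to\infty$. Define

$$
v_\delta(\xi,\tau)=M^{-1}u_m(x_\delta+h\xi,\ h^2\tau).
$$

Then $|v_\delta(0,1)|=1$. On any compact subset of $\mathbb R\times(0,\infty)$, maximality gives, for small $\delta$,

$$
|v_\delta|\le2\tau^{-\gamma/2}\max(1,\tau^{-1/2}).
$$

In the rescaled form of (A.1), the forcing term is $h^2N_m/M$. By (A.4), it tends to zero locally in $C^1$. Along a subsequence, the rescaled coefficient $a$ tends to a constant $a_0>0$, with locally bounded Hölder norms. By the Schauder estimate, a further subsequence of $v_\delta$ converges locally uniformly, together with two $\xi$-derivatives and one $\tau$-derivative. Its limit $v$ satisfies the hypotheses of Lemma A.1.

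Pass to a subsequence along which $M=h^{-\omega+o(1)}$, where $\omega\in[\gamma,\gamma+1/2]$. Proposition 2.1(b) supplies a polynomial $H\neq0$ with $H(u_m,u_{m+1},u_{m+2})=0$. Thus

$$
H(Mz_0,\ Mh^{-1}z_1,\ Mh^{-2}z_2)
$$

vanishes on $(v_\delta,\partial_\xi v_\delta,\partial_\xi^2v_\delta)$. Divide this polynomial by its largest coefficient and take a subsequential limit. Only monomials of maximal weight for $(\omega,\omega+1,\omega+2)$ survive. The limit is a nonzero weighted homogeneous relation for $v$, which contradicts Lemma A.1. ∎

Call $o\in Q_0$ *regular* if two partial derivatives of $u$, of any orders including zero, have linearly independent gradients at $o$. The regular points form a relatively open set. If $o$ is not regular, all these gradients are orthogonal to a single vector $(e_1,e_2)\neq0$. In that case,

$$
\varphi=e_1u_x+e_2u_t\quad\text{is flat at } o. \tag{A.5}
$$

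**Lemma A.3.** The solution $u$ is analytic at every regular point.

*Proof.* Let $Y=(Y_1,Y_2)$ be two derivatives with independent gradients at $o$, and let $g\in R$. By Proposition 2.1(b), $P(Y,g)=0$ for some nonzero polynomial $P$, which we take to be squarefree.

Expand $g$ at $o$ as a formal series $\widetilde g$ in $Y-Y(o)$. This series is a root of $P(Y,\cdot)$, so it converges. The root is simple because $P$ is squarefree. Hence

$$
P(Y,z)=(z-\widetilde g(Y))\,P_1(Y,z),
$$

where $P_1$ is analytic, and the smooth function $P_1(Y,g)$ is not flat at $o$. Some derivative of $P_1(Y,g)$ is therefore nonzero throughout a neighborhood of $o$, so its zero set is nowhere dense there. By continuity, $g=\widetilde g(Y)$ near $o$ in $Q_0$.

Apply this to $u$ and to the components of $Y_x$ and $Y_t$. We obtain $Y_x=A(Y)$ and $Y_t=B(Y)$, with $A$ and $B$ analytic. Thus $Y(x,t)$ is the image of $Y(o)$ under two analytic flows, and is analytic. Since $u$ is an analytic function of $Y$, it is analytic too. ∎

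**Lemma A.4.** Let $D\subset Q_0$ be a closed nondegenerate triangle with vertex $o$. If all interior points of $D$ are regular, then $o$ is regular.

*Proof.* Suppose not, and take $\varphi$ from (A.5). By Lemma A.3, $u$ is analytic in the interior of $D$. Regularity of the interior points implies that $\varphi$ does not vanish on any open subset of it. Differentiating (1.1) gives

$$
\varphi_t=a\varphi_{xx}+b_1\varphi_x+b_0\varphi, \tag{A.6}
$$

with smooth coefficients and $a>0$. Put $E=\varphi^2+\varphi_x^2$. We will construct points at which $|\nabla E|/E\to\infty$, and then prove that this ratio is bounded along them.

**Step 1: choice of points.** Let $\rho$ be an affine function that vanishes at $o$ and equals one on the opposite side. Put $D_r=D\cap\{\rho\le r\}$. Let $o_n$ maximize $Ee^{-n\rho}$ over $D$, and write $S_n=E(o_n)^{1/2}>0$ and $r_n=\rho(o_n)>0$.

Since $E$ does not vanish identically on any $D_r$, we have $o_n\to o$, and hence $S_n\to0$. Moving from $o_n$ toward $o$ cannot increase $Ee^{-n\rho}$. Therefore

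$$
|\nabla E(o_n)|/S_n^2\to\infty. \tag{A.7}
$$

Maximality also gives $|\varphi|\le S_n$ on $D_{r_n}$. Fix an integer $L$ and put $h=S_n^{1/L}$. Flatness implies that $h\le r_n$ for large $n$. Thus $D_{r_n}$ contains a copy of $D$, scaled by $h$, that contains $o_n$. On this copy, Taylor's formula and the equivalence of norms on polynomials give

$$
|\partial^\kappa\varphi(o_n)|\le Ch^{-|\kappa|}(S_n+h^L)\qquad(|\kappa|<L).
$$

Since $L$ is arbitrary,

$$
\partial^\kappa\varphi(o_n)=O(S_n^{1-\varepsilon})\quad\text{for all multi-indices }\kappa\text{ and all }\varepsilon>0. \tag{A.8}
$$

Let $\Bbbk$ be the field generated over $\mathbb Q$ by $e_1,e_2$ and the coefficients of $F$ and $G$. Let $K=\Bbbk(u_0,u_1,\dots)$, regarded as a field of functions on the interior of $D$. It is countable. We may therefore move each $o_n$ slightly into the interior, so that no nonzero element of $\Bbbk[u_0,u_1,\dots]$ vanishes there. We keep the notation $S_n=E(o_n)^{1/2}$, and take the moves small enough to preserve (A.7), (A.8) and $S_n\to0$.

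Pass to a subsequence along which one fixed $\psi\in\{\varphi,\varphi_x\}$ satisfies $|\psi(o_n)|\ge S_n/2$. By a diagonal argument, we may also assume that

$$
\operatorname{val}(g)=\lim_n\frac{\log|g(o_n)|}{\log S_n}\in[-\infty,\infty]
$$

exists for every nonzero $g\in K$. Below, boundedness and $O$-estimates refer to values along $o_n$.

**Step 2: the valuation.** The set $\mathcal O=\{\operatorname{val}\ge0\}$ is a valuation ring of $K$, with maximal ideal $\mathfrak m=\{\operatorname{val}>0\}$. Both sets are understood to contain zero. We have $\psi\in\mathfrak m$. By (A.8), all ratios $\partial^\kappa\varphi/\psi$ lie in $\mathcal O$.

If the residue of $g\in\mathcal O$ is algebraic over $\Bbbk$, then a monic polynomial in $g$ tends to zero, so $g$ is bounded. By (A.7), one of the ratios $\partial^\kappa\varphi/\psi$ is unbounded. Call it $w$. Its residue is transcendental over $\Bbbk$.

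It follows that $w$ and $\psi$ are algebraically independent, and that $\mathcal O$ restricts to the $\psi$-adic valuation ring of $\Bbbk(w)(\psi)$. By Proposition 2.1(a), $K$ is a finite extension of this field. Embed $K$ into the Puiseux series in $\psi$ over $\overline{\Bbbk(w)}$, so that $\mathcal O$ consists of the elements of nonnegative order.

For $g\in\mathcal O$, let $\bar g$ be its constant term, and let a prime denote $d/dw$. If $\bar g'=0$, then $\bar g$ is algebraic over $\Bbbk$. Thus

$$
\bar g'=0\quad\Longrightarrow\quad g\text{ is bounded}. \tag{A.9}
$$

The derivations $\mathcal D_1=\psi\,\partial/\partial\psi$ and $\mathcal D_2=\partial/\partial w$ extend uniquely to $K$ and act termwise on the series. Put $y=\psi_x/\psi$ and $\zeta=\psi_t/\psi$. By the chain rule,

$$
\partial_x=y\,\mathcal D_1+w_x\mathcal D_2,\qquad \partial_t=\zeta\,\mathcal D_1+w_t\mathcal D_2 .
$$

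All four coefficients are polynomials in the ratios $\partial^\kappa\varphi/\psi$, so they lie in $\mathcal O$. Write $A=\overline{w_x}$ and $B=\overline{w_t}$. Since $\mathcal D_1\mathcal O\subset\mathfrak m$, every $g\in\mathcal O$ satisfies

$$
\overline{g_x}=A\bar g',\qquad \overline{g_t}=B\bar g'.
$$

The identities $w_{xt}=w_{tx}$ and $y_t=\zeta_x$ become

$$
AB'=BA',\qquad B\bar y'=A\bar\zeta'. \tag{A.10}
$$

**Step 3: the case $A\ne0$.** Put $s=w_t/w_x$ and $\eta=\zeta-sy$, which lie in $\mathcal O$. By (A.10), $\bar s'=\bar\eta'=0$. By (A.9), $s$ and $\eta$ are bounded. For $g\in\{\varphi,\varphi_x\}$,

$$
\frac{g_t-sg_x-\eta g}{\psi}=\Big(\frac g\psi\Big)_t-s\Big(\frac g\psi\Big)_x\in\mathfrak m .
$$

Taking $g=\varphi$ gives $\varphi_t=O(S_n)$. Equation (A.6) then gives $\varphi_{xx}=O(S_n)$. Taking $g=\varphi_x$ now gives $\varphi_{xt}=O(S_n)$. Hence $\nabla E=O(S_n^2)$, which contradicts (A.7).

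**Step 4: the case $A=0$.** We first show that $\bar y'=0$. If $B\ne0$, this follows from (A.10).

If $B=0$, consider $\Delta=yw_t-\zeta w_x\in\mathfrak m$. It is nonzero, because $\partial_x$ and $\partial_t$ are linearly independent over $K$ by regularity of the interior points. Let $\sigma>0$ be its order in $\psi$. Using $\zeta_x=y_t$ and the chain rule,

$$
\Delta_x=(y_xw_t-y_tw_x)+\big(y\,\partial_tw_x-\zeta\,\partial_xw_x\big)=\Delta\,(\mathcal D_1y+\mathcal D_2w_x).
$$

Since $w_x\in\mathfrak m$, this shows that $\Delta_x/\Delta\in\mathfrak m$. On the other hand,

$$
\frac{\Delta_x}{\Delta}=y\,\frac{\mathcal D_1\Delta}{\Delta}+w_x\frac{\mathcal D_2\Delta}{\Delta}
$$

has constant term $\sigma\bar y$. Hence $\bar y=0$, and again $\bar y'=0$.

In both cases $y$ is bounded. Because $A=0$, we have $\partial_x\mathcal O\subset\mathfrak m$. Consequently,

$$
\psi_{xx}/\psi\equiv y^2,\qquad \psi_{xxx}/\psi\equiv y^3\pmod{\mathfrak m}.
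$$

For either choice of $\psi$, we obtain $\varphi_{xx},\varphi_{xxx}=O(S_n)$. Equation (A.6) and its $x$-derivative give $\varphi_t,\varphi_{xt}=O(S_n)$. This again contradicts (A.7). ∎

### A.2 Proofs

#### A.2.1 Proof of Proposition 2.1

Let $\mathfrak p$ be a prime differential ideal of $\Bbbk[z_0,z_1,\dots]$ that contains $G$. Let $j\le2$ be the least index for which the images of $z_0,\dots,z_j$ are algebraically dependent. Choose a relation of least degree in $z_j$. Its derivative with respect to $z_j$ is nonzero modulo $\mathfrak p$.

Applying the derivation to this relation expresses $z_{j+1}$ rationally in $z_0,\dots,z_j$. These elements therefore generate the fraction field of the quotient, which has transcendence degree $j\le2$.

For (a), take $\mathfrak p$ to be the ideal of relations among the $u_k$ on the given set. It is prime by analyticity. Closure under $\partial_t$ follows from (1.1).

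For (b), the ideal of relations on $Q$ is radical and differential. By Ritt's decomposition, it is a finite intersection of prime differential ideals, each containing $G$. Modulo each of them, the three given elements satisfy a nonzero polynomial. The product of these polynomials is the required relation. ∎

#### A.2.2 Proof of Theorem 3.1

By Lemma A.2, $u$ is smooth on $Q_0$.

We use the following geometric fact. If $\Omega$ is a nonempty, proper, relatively open subset of $Q_0$, then some closed nondegenerate triangle $D\subset Q_0$ has a vertex $o\notin\Omega$ and satisfies $D\setminus\{o\}\subset\Omega$. This is clear if $Q\subset\Omega$. Otherwise, slide a small disc within $Q$, starting inside $\Omega$, until it first touches the complement. Take a small triangle in the disc with a vertex at a point of contact.

Suppose that a regular point exists. By this fact and Lemma A.4, every point is regular. Lemma A.3 then proves the theorem.

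Suppose that no point is regular. Let $\Omega$ be the relatively open set of points where $u_x$ is not flat. If $\Omega$ is empty, then $u$ is independent of $x$ and solves $u_t=F(u,0,0)$, so it is analytic.

If $o\in\Omega$, then (A.5) gives a unique number $s(o)$ such that $u_t-s(o)u_x$ is flat at $o$. Choose a derivative $g$ of $u$ with $g_x(o)\ne0$. Near $o$ we have $s=g_t/g_x$, and flatness at each nearby point shows that $\nabla s=0$. Hence, locally on $\Omega$,

$$
u=U(x+st),\qquad F(U,U',U'')=sU'.
$$

Since $a>0$, this ODE can be solved analytically for $U''$. Thus $u$ is analytic at every point of $\Omega$.

It remains to show that $\Omega=Q_0$ when $\Omega$ is nonempty. If not, take a triangle $D$ as above. Then $u=U(x+st)$ on $D$ for a single constant $s$, and $U'=U''=0$ at the argument corresponding to $o$. By uniqueness for the ODE, $U$ is constant near that argument. Thus $u_x$ is flat at interior points of $D$ near $o$, a contradiction. ∎

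#### A.2.3 Proof of Corollary 3.1

Each of (a), (c) and (d) directly contradicts the conclusion of Theorem 3.1.

For (b), suppose that $u$ is ambiguous, and hence analytic on $Q_0$. By (1.1), every partial derivative of $u_x$ lies in the ideal of $R$ generated by $u_1,u_2,\dots$. Therefore $u_x$ is flat at each initial point in the interior of the subinterval. Analyticity gives $u_x\equiv0$, a contradiction. ∎

#### A.2.4 Proof of Theorem 3.2

Put $\Lambda=\{j:a_j\ne0\}$ and $\lambda_j=\mu+ikj$. The Cole–Hopf formula (Hopf, 1950) gives $u=-2\nu y/c$, where

$$
y=\frac{\theta'}{\theta},\qquad \theta(x,t)=\sum_{j\in\Lambda}a_je^{\lambda_jx+\nu\lambda_j^2t}.
$$

In this proof, a prime denotes $\partial_x$. The coefficients $a_j$ are bounded, so $\theta$ is holomorphic for $x\in\mathbb C$ and $\operatorname{Re}t>0$. Real functions are algebraically dependent over $\mathbb C$ exactly when they are so over $\mathbb R$, so we may work over $\mathbb C$.

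If $\Lambda$ is finite, then $y,y',y''$ are rational in the two functions $e^{ik(x+2\nu\mu t)}$ and $e^{-\nu k^2t}$. They are therefore algebraically dependent.

Now let $\Lambda$ be infinite, and suppose that $u$ is ambiguous. Since $y'\not\equiv0$, we can define meromorphic functions $A$ and $B$ by

$$
\theta''=A\theta'+B\theta,\qquad \theta'''=A\theta''+B\theta'. \tag{A.11}
$$

Then $\mathbb C(y,y',y'')=\mathbb C(y,A,B)$. Hence $P(y,A,B)=0$ for some irreducible polynomial $P$. By analytic continuation, this holds for all complex $x$ and all $t>0$, away from poles.

Let $j<l$ be consecutive elements of $\Lambda$, and substitute $x=\xi-\nu(\lambda_j+\lambda_l)t$. We obtain

$$
e^{\nu\lambda_j\lambda_lt}\,\theta=\sum_{m\in\Lambda}a_me^{\lambda_m\xi}\,e^{-\nu k^2(m-j)(m-l)t}\ \longrightarrow\ a_je^{\lambda_j\xi}+a_le^{\lambda_l\xi}
$$

as $t\to\infty$, locally uniformly in $\xi\in\mathbb C$. In the limit, $A=\lambda_j+\lambda_l$ and $B=-\lambda_j\lambda_l$, whereas $y$ is a nonconstant function of $\xi$. Therefore

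$$
P(\,\cdot\,,\ \lambda_j+\lambda_l,\ -\lambda_j\lambda_l)\equiv0 .
$$

The coefficients of $P$, viewed as a polynomial in its first argument, thus have infinitely many common zeros in $\mathbb C^2$. By Bézout's theorem, they have a nonconstant common factor. Since $P$ is irreducible, it does not involve its first argument. Thus $P(A,B)=0$.

Differentiating the first equation of (A.11) and subtracting the second gives $A'y+B'=0$. There are two cases.

*Case 1: $A'\equiv0$.* Then $B'\equiv0$ as well. For generic fixed $t$, the function $\theta$ solves a second-order linear ODE with constant coefficients. This forces $|\Lambda|\le2$.

*Case 2: $A'\not\equiv0$.* Then $B$ is algebraic over $\mathbb C(A)$, and $P_B(A,B)\not\equiv0$. Differentiating $P(A,B)=0$ gives

$$
y=-B'/A'=P_A(A,B)/P_B(A,B).
$$

The field $\mathbb C(y,y',y'')$ therefore has transcendence degree one, and the Jacobian of $(y,y')$ vanishes. On an open set, $y_t=s(t)y'$. This says that $(\theta_t-s\theta')/\theta$ is independent of $x$. Since $\theta_t=\nu\theta''$, we again obtain a second-order linear ODE with constant coefficients, and $|\Lambda|\le2$.

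Both cases contradict the assumption that $\Lambda$ is infinite.

Finally, suppose that $f$ agrees on an interval with an entire function and that $\Lambda$ is finite. The finite sum $\theta(\cdot,0)$ then coincides with an entire function without zeros. A Laurent polynomial in $e^{ikx}$ without complex zeros is a monomial. Hence $f$ is constant. ∎

#### A.2.5 Proof of Theorem 3.3

Consider the spaces of relations of degree at most $p_{\max}$ that hold on an increasing sequence of rectangles exhausting $Q$. These finite-dimensional spaces decrease and have zero intersection, so they are eventually zero. If $u$ is analytic on $Q$, the space is zero for every rectangle with interior.

The dictionary is therefore linearly independent on $W$. Its Gram matrix $\boldsymbol\Gamma$ under the limiting design distribution is positive definite.

Polynomials are Lipschitz on bounded sets. Conditions 3.3 and 3.4 thus give $\mathbf X^\top\mathbf X/n\to\boldsymbol\Gamma$ in probability, and $\|\nabla_t\mathbf u-\mathbf X\boldsymbol\beta^*\|_\infty=O_P(\delta_n)$. The optimality condition for the Lasso is

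$$
\frac{\mathbf X^\top\mathbf X}{n}\,(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*)=\frac{\mathbf X^\top(\nabla_t\mathbf u-\mathbf X\boldsymbol\beta^*)}{n}-\lambda_n\mathbf z,\qquad\|\mathbf z\|_\infty\le1 .
$$

The right-hand side is $O_P(\delta_n+\lambda_n)$, which proves the error bound. With probability tending to one, the error is below $\tau_n$, and every nonzero entry of $\boldsymbol\beta^*$ exceeds $2\tau_n$ in absolute value. On this event, thresholding recovers the signed support. ∎
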